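# On the Attainable Accuracy of Proximal Point Algorithms in p-Uniformly Convex Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Izuchukwu, Ogwo and Mewomo proposed a Halpern-type proximal point algorithm for finding a common minimizer of finitely many convex functions that is also a fixed point of a nonexpansive mapping, in a complete $p$-uniformly convex metric space with parameter $c\ge 2$. We determine what can be achieved when $c<2$. We consider solvable problems, and deterministic algorithms that see the data only by evaluating the functions, their $p$-resolvents and the mapping. For every possible pair $(p,c)$ with $c<2$, we construct a renorming of $\ell_2$ with these parameters in which no such algorithm always converges strongly to a solution. The best residual, relative to the initial distance from the solution set, that a bounded number of evaluations can guarantee over all complete spaces with parameters $(p,c)$ lies between $(2-c)/78$ and $20(2-c)$. The best iterates of the Halpern-type algorithm attain this order, up to a factor depending only on the number of functions and the bounds on the relaxation parameters.

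**MSC:** 47H09; 47J25; 46B20; 90C25; 90C60

**Keywords:** $p$-uniformly convex metric spaces; $p$-resolvent; proximal point algorithm; Halpern iteration; oracle lower bounds

## 1. Introduction

Let $X$ be a geodesic space, let $f_1,\dots,f_N:X\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and let $T:X\to X$ be nonexpansive with fixed point set $F(T)$. We study the problem of finding a point of
$$\Gamma:=F(T)\cap\bigcap_{i=1}^N\operatorname{argmin}f_i,\tag{1.1}$$
where $N\ge1$ and $\Gamma$ is always assumed nonempty. The basic tool is the Proximal Point Algorithm (PPA) of Martinet [15] and Rockafellar [20]. Kamimura and Takahashi [9] made it strongly convergent in Hilbert spaces by adding a Halpern step, and Bačák [1] carried the PPA over to complete CAT(0) spaces.

Naor and Silberman [16] introduced a larger class of spaces. A geodesic space is *$p$-uniformly convex with parameter $c>0$* if
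$$d(v,(1-t)x\oplus ty)^p\le(1-t)d(v,x)^p+t\,d(v,y)^p-\frac c2t(1-t)d(x,y)^p\tag{1.2}$$
for all $v,x,y\in X$ and $t\in[0,1]$. In such a space one uses the $p$-resolvent (see Kuwae [13])
$$J^f_\lambda x=\operatorname*{argmin}_{v\in X}\Big(f(v)+\frac{1}{p\lambda^{p-1}}d(v,x)^p\Big).\tag{1.3}$$
Choi and Ji [4] proved convergence of the PPA for one uniformly convex function on a bounded space. Ugwunnadi *et al.* [22] obtained $\Delta$-convergence for problem (1.1) when $c\ge2$. Izuchukwu, Ogwo and Mewomo then gave the following result.

**Theorem 1.1.** [7, Theorem 3.5] *Let $p>1$, let $X$ be a complete $p$-uniformly convex metric space with parameter $c\ge2$, and let $u,x_1\in X$. Define*
$$\begin{cases}y_n=J^{f_N}_{\lambda_n^{(N)}}\circ\cdots\circ J^{f_1}_{\lambda_n^{(1)}}(x_n),\\ x_{n+1}=\alpha_nu\oplus(1-\alpha_n)[\beta_nx_n\oplus(1-\beta_n)Ty_n],\end{cases}\tag{1.4}$$
*where $\lambda_n^{(i)}\ge\lambda^{(i)}>0$, $0<a\le\beta_n\le b<1$, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then $\{x_n\}$ converges strongly to the point of $\Gamma$ nearest to $u$.*

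In a space with more than one point, $c\ge2$ forces $p=c=2$ (Lemma 2.1). Theorem 1.1 therefore concerns CAT(0) spaces, and any extension to other spaces must allow $c<2$.

The results known to us for problem (1.1) with $c<2$ use additional hypotheses. Espínola and Nicolae [6] and Kimura and Kohsaka [11] study proximal methods under an upper curvature bound. Bërdëllima, Lauster and Luke [2] and Lauster and Luke [14] allow resolvents to violate nonexpansiveness, and compensate by metric subregularity. The available general estimate, which follows from [8, Lemma 2.8], is
$$(c-1)\,d(J^f_\lambda x,z)^p\le d(x,z)^p-d(x,J^f_\lambda x)^p,\qquad z\in\operatorname{argmin}f.\tag{1.5}$$
It guarantees progress toward $z$ only for steps longer than $(2-c)^{1/p}d(x,z)$.

In the negative direction, projections need not be nonexpansive outside CAT(0) spaces (see Phelps [19] and Kell [10]). This obstructs the usual proofs, but it does not rule out a different proof or a different algorithm. Lower bounds for all algorithms are known for gradient oracles on negatively curved manifolds [5], where they limit the speed of convergence.

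We show that, for evaluations of resolvents, every $c<2$ limits the accuracy itself. Let $\rho_N(p,c)$ be the best relative residual that a bounded number of evaluations can guarantee over all complete spaces with parameters $(p,c)$ (Definition 2.6). Our main result is
$$\frac{2-c}{78}\le\rho_N(p,c)\le20(2-c)$$
for all $N$ and all pairs $(p,c)$ that occur. The lower bound comes from a nonsmooth renorming of Hilbert space in which a projection reveals only one value of a hidden convex function. In the separable version of this space, no deterministic algorithm using these evaluations always converges strongly to a solution. The upper bound replaces the scale $(2-c)^{1/p}$ in (1.5) by $2-c$. It also shows that the best iterates of (1.4) have the optimal order of accuracy for fixed $N,a,b$.

Section 2 collects the tools and defines the class of algorithms. Section 3 proves the lower and upper bounds. Section 4 gives two-dimensional examples, and Section 5 concludes.

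## 2. Preliminaries

### 2.1. Geometry of p-Uniformly Convex Spaces

In this section $X$ is $p$-uniformly convex with parameter $c$, where $p>1$, and has more than one point. Such a space is uniquely geodesic (see [8]). We write $[x,y]$ for the segment from $x$ to $y$, and $(1-t)x\oplus ty$ for its point at distance $t\,d(x,y)$ from $x$. By (1.2), closed balls are convex. Throughout the paper,
$$\kappa=\frac c2,\qquad\varepsilon=1-\frac c2.$$
The next three facts are known (compare [8, 12]), and we include their short proofs.

**Lemma 2.1.** *We have $p\ge2$ and $c\le2^{3-p}$.*

*Proof.* The space contains an interval and (1.2) is homogeneous, so (1.2) holds in $\mathbb R$. Take $v=0$ and $t=1/2$. The choice $x=-1$, $y=1$ gives $c\le2^{3-p}$. The choice $x=1-s$, $y=1+s$ gives $s^p=O(s^2)$ as $s\downarrow0$, so $p\ge2$. ∎

We call $(p,c)$ *admissible* if $p\ge2$ and $0<c\le2^{3-p}$. Every admissible pair occurs, for instance in $\mathbb R$ (see Lemma 3.1).

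**Lemma 2.2.** *If $y$ is a point of $[y,z]$ nearest to $x$, then $d(x,z)^p\ge d(x,y)^p+\kappa\,d(y,z)^p$.*

*Proof.* Apply (1.2) to the right side of $d(x,y)^p\le d(x,(1-t)y\oplus tz)^p$, cancel, divide by $t$ and let $t\downarrow0$. ∎

**Lemma 2.3.** [8, Lemma 2.4] *For all $w,x,y,z\in X$,*
$$\kappa\big(d(w,x)^p+d(y,z)^p\big)\le d(w,y)^p+d(w,z)^p+d(x,y)^p+d(x,z)^p.$$

*Proof.* Let $S$ be the right side and $m$ the midpoint of $[w,x]$. By Lemma 2.1 and (1.2),
$$\tfrac\kappa2d(y,z)^p\le2^{1-p}d(y,z)^p\le d(y,m)^p+d(z,m)^p\le\tfrac12S-\tfrac\kappa2d(w,x)^p.\qquad∎$$

### 2.2. Convex Functions and Their Resolvents

Let $X$ be complete and let $f$ be proper, convex and lower semicontinuous. Then the minimizer in (1.3) exists and is unique [8].

**Lemma 2.4.** *Let $y=J^f_\mu x$.*

*(a) If $z$ minimizes $f$, then $y$ is a point of $[y,z]$ nearest to $x$. In particular, $d(x,y)\le d(x,z)$.*

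*(b) If $x'\in X$ and $0<\lambda\le\mu$, then $d(x',J^f_\lambda x')\le3\big(d(x,y)+d(x,x')\big)$.*

*Proof.* Part (a) follows from (1.3), since $f\le f(y)$ on $[y,z]$.

For (b), put $h=d(x,y)$. Compare $y$ with $(1-t)y\oplus tw$ in (1.3), use the triangle inequality and let $t\downarrow0$. This gives
$$f(y)-f(w)\le(h/\mu)^{p-1}d(y,w),\qquad w\in X.\tag{2.1}$$
Let $y'=J^f_\lambda x'$, $h'=d(x',y')$ and $s=h+d(x,x')$. By the minimality of $y'$ and (2.1),
$$(h')^p\le s^p+p\lambda^{p-1}\big(f(y)-f(y')\big)\le s^p+ps^{p-1}(s+h').$$
If $s=0$, then $h'=0$. Otherwise $\xi=h'/s$ satisfies $\xi^p-p\xi\le1+p$. The left side is strictly increasing for $\xi\ge1$, and $3^p\ge4p+1$ for $p\ge2$. Hence $\xi\le3$. ∎

### 2.3. Algorithms and Their Accuracy

Fix $\lambda^{(1)},\dots,\lambda^{(N)}>0$. The *residual* of $x\in X$ is
$$r(x)=\max\Big\{d(x,Tx),\ \max_{1\le i\le N}d\big(x,J^{f_i}_{\lambda^{(i)}}x\big)\Big\}.$$
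By (2.1) and Lemma 2.4(a), $r$ vanishes exactly on $\Gamma$, and
$$r(x)\le2\,d(x,\Gamma).\tag{2.2}$$

**Definition 2.5.** A *call* at $q\in X$ returns $Tq$, all the values $f_i(q)$, and the points $J^{f_i}_\lambda q$ for all $i$ and all $\lambda>0$. An *algorithm* chooses, at each step $n\ge1$, an iterate $x_n$ and a point $q_n$ at which to make a call. Both are arbitrary deterministic functions of the previous answers.

An algorithm knows $X$ completely, and no continuity or computability is required of it. A method that needs several calls per iteration, such as (1.4), is covered by repeating its iterates.

**Definition 2.6.** Let $(p,c)$ be admissible. A number $\eta>0$ is *attainable* if there is an integer $n$ with the following property. For every complete $p$-uniformly convex space $X$ with parameter $c$, every $u\in X$ and every choice of the $\lambda^{(i)}$, some algorithm satisfies
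$$r(x_{n+1})\le\eta\,d(u,\Gamma)$$
for all data $f_1,\dots,f_N,T$ with $\Gamma\ne\emptyset$. The infimum of the attainable numbers is denoted by $\rho_N(p,c)$.

**Remark 2.7.** One function alone, or one mapping alone, causes no difficulty. Let $x_1=u$ and let $z$ be a solution. For $x_{n+1}=J^f_\lambda x_n$, summing the inequalities given by (1.3) yields $\sum d(x_n,x_{n+1})^p\le d(u,z)^p$. For $x_{n+1}=\frac12x_n\oplus\frac12Tx_n$, inequality (1.2) yields $\frac c8\sum d(x_n,Tx_n)^p\le d(u,z)^p$. In both cases the best relative residual tends to zero uniformly, whatever $c$ is.

For the combined problem we shall prove the following.

**Theorem 2.8.** *For every $N\ge1$ and every admissible $(p,c)$,*
$$\frac{2-c}{78}\le\rho_N(p,c)\le20(2-c).$$

We need the Riesz–Thorin theorem with change of measures. For a positive weight $w$ on two points, let $\ell^p(w)$ be $\mathbb C^2$ with the norm $(\sum_jw(j)|\xi_j|^p)^{1/p}$, or the maximum norm if $p=\infty$.

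**Lemma 2.9.** [21] *Let $1\le p_0<p_1\le\infty$, $0<\vartheta<1$ and $1/p=(1-\vartheta)/p_0+\vartheta/p_1$. If a linear map has norm at most $1$ from $\ell^{p_j}(\mu)$ to $\ell^{p_j}(w_j)$ for $j=0,1$, then it has norm at most $1$ from $\ell^p(\mu)$ to $\ell^p(w)$, where $w=w_0^{p(1-\vartheta)/p_0}w_1^{p\vartheta/p_1}$.*

## 3. Main Results

The lower bound needs a nonsmooth norm with any prescribed admissible parameters, including the extreme value $c=2^{3-p}$ when $p>2$. The first two lemmas serve this purpose. Put
$$\nu=\min\{1,\ p/2-1\}.$$
We begin with a weighted Clarkson inequality. The use of interpolation for such inequalities goes back to Boas [3].

**Lemma 3.1.** *Let $p\ge2$, $0<t<1$, $\tau=2t-1$ and $\omega=4t(1-t)=1-\tau^2$. For all $\xi,\zeta\in\mathbb C$,*
$$|(1-t)\xi+t\zeta|^p+\omega\Big(1+\frac{\tau^2}3\Big)^{\nu}\Big|\frac{\xi-\zeta}2\Big|^p\le(1-t)|\xi|^p+t|\zeta|^p.$$

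*Proof.* For $p=2$ this is an identity. For $p=4$ and $\xi\ne\zeta$, rotate and scale so that $\xi=s-1+ih$ and $\zeta=s+1+ih$ with $s,h$ real. Expansion gives
$$(1-t)|\xi|^4+t|\zeta|^4-|(1-t)\xi+t\zeta|^4=\omega\Big(1+\frac{\tau^2}3+6\Big(s+\frac\tau3\Big)^2+2h^2\Big),$$
which proves this case.

The map $(\xi,\zeta)\mapsto((1-t)\xi+t\zeta,(\xi-\zeta)/2)$ also has norm at most $1$ for the maximum norm. Apply Lemma 2.9 with $\mu=(1-t,t)$, taking $(p_0,p_1)=(2,4)$ when $2<p<4$ and $(p_0,p_1)=(4,\infty)$ when $p>4$. The resulting exponent of $1+\tau^2/3$ is $p\vartheta/4=p/2-1$ in the first case and $1$ in the second. ∎

**Lemma 3.2.** *Let $p\ge2$ and $0<k\le1$. Let $E$ be a normed space in which*
$$\|(1-t)x+ty\|^2\le(1-t)\|x\|^2+t\|y\|^2-k\,t(1-t)\|x-y\|^2\tag{3.1}$$
*for all $x,y\in E$ and $t\in[0,1]$.*

*(a) $E$ is $p$-uniformly convex with parameter $2^{3-p}k$.*

*(b) If $1/k\le1+\nu/8$, then $E$ is $p$-uniformly convex with parameter $2^{3-p}$.*

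*Proof.* The norm is strictly convex, so geodesics are line segments. In (1.2) we may assume that $v=0$, $\|x-y\|=2$ and $0<t<1$. With $\tau,\omega$ as in Lemma 3.1, put
$$M=\|(1-t)x+ty\|^2,\qquad V=(1-t)\|x\|^2+t\|y\|^2,\qquad W=(1-t)\|x\|^p+t\|y\|^p.$$
Then $V^{p/2}\le W$. We must show that $W-M^{p/2}$ is at least $k\omega$ in (a), and at least $\omega$ in (b).

Apply (3.1) to $x,y$, and then to $y/(1-t),-x/t$. This gives
$$V\ge M+k\omega,\qquad V\ge kM+\omega.\tag{3.2}$$
Choose $\xi,\zeta\in\mathbb C$ with $|\xi|=\|x\|$, $|\zeta|=\|y\|$ and $|\xi-\zeta|=2$. Then $|(1-t)\xi+t\zeta|^2=V-\omega$.

Suppose that $V-M\ge\sigma\omega$ for some $\sigma\in[0,1]$. Then $M\le\sigma(V-\omega)+(1-\sigma)V$, so $M^{p/2}\le\sigma(V-\omega)^{p/2}+(1-\sigma)W$. Lemma 3.1 now gives
$$W-M^{p/2}\ge\sigma\big(W-(V-\omega)^{p/2}\big)\ge\sigma\omega(1+\tau^2/3)^\nu.\tag{3.3}$$
By (3.2) we can take $\sigma=k$, which proves (a).

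For (b), suppose first that $V\le1$. Then $kM\le V-\omega\le\tau^2$. Since $\tau^2+\omega=1$, we have $\min\{\tau^2,\omega\}\le2\tau^2\omega$. Hence (3.2) gives
$$V-M\ge\omega-(1-k)\min\{M,\omega\}\ge\omega-\frac{1-k}k\,2\tau^2\omega\ge\Big(1-\frac{\nu\tau^2}4\Big)\omega.$$
As $1-\nu\tau^2/4\ge(1-\tau^2/4)^\nu\ge(1+\tau^2/3)^{-\nu}$, the claim follows from (3.3).

Now suppose that $V>1$. By (3.2), the point $(M/V,\omega/V)$ lies in the convex hull of $(0,0)$, $(1,0)$, $(0,1)$ and $(\frac1{1+k},\frac1{1+k})$. The convex function $(m,w)\mapsto m^{p/2}+w$ is at most $1$ at these four points. At the last one this holds because $k\ge8/9$ and
$$(1+k)^{p/2-1}\ge1+\nu\ln(1+k)\ge1+\nu/8\ge1/k.$$
Therefore $W-M^{p/2}\ge V^{p/2}-M^{p/2}\ge\omega V^{p/2-1}\ge\omega$. ∎

We now construct the space. Fix an admissible pair with $c<2$, and put
$$\theta=\frac{2-c}{52}.$$
For a real Hilbert space $(H,|\cdot|)$, let $X_\theta(H)$ be $H\times\mathbb R$ with the norm given by
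$$\|(v,s)\|^2=|v|^2+s^2+2\theta|v||s|=(1-\theta)(|v|^2+s^2)+\theta(|v|+|s|)^2.\tag{3.4}$$
It lies between the Hilbert norm and $\sqrt{1+\theta}$ times that norm. For a convex $1$-Lipschitz function $g:H\to\mathbb R$, define the closed convex sets
$$C_+=\{(v,s):s\ge\theta g(v)\},\qquad C_-=\{(v,s):s\le-\theta g(v)\}.$$

**Lemma 3.3.** *The Banach space $X_\theta(H)$ is $p$-uniformly convex with parameter $c$. The nearest point maps onto $C_+$ and $C_-$ are*
$$P_+(v,s)=(v,\max\{s,\theta g(v)\}),\qquad P_-(v,s)=(v,\min\{s,-\theta g(v)\}).\tag{3.5}$$

*Proof.* The last term of (3.4) is convex, so (3.1) holds with $k=(1-\theta)/(1+\theta)$. If $\theta\le\nu/17$, then $1/k-1=2\theta/(1-\theta)\le\nu/8$, and Lemma 3.2(b) applies. Otherwise $\nu<17\theta<1$, so $\nu=p/2-1$ and
$$2^{3-p}k=2\cdot4^{-\nu}k\ge2(1-\nu\ln4-2\theta)\ge2(1-26\theta)=c.$$
Thus Lemma 3.2(a) applies.

By (3.4), $\|(v,s)\|\ge|s|+\theta|v|$. Hence every $(v',s')\in C_+$ satisfies
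$$\|(v',s')-(v,s)\|\ge\theta g(v')-s+\theta|v'-v|\ge\theta g(v)-s.$$
If $s<\theta g(v)$, this bound is attained at $(v,\theta g(v))$. Nearest points are unique, so the formula for $P_+$ follows. The formula for $P_-$ follows by reflection. ∎

To each $g$ with $\{g\le0\}\ne\emptyset$ we attach two instances of (1.1):

- **(A)** $N=2$, $f_1$ and $f_2$ are the indicator functions of $C_+$ and $C_-$, and $T$ is the identity.
- **(B)** $N=1$, $f_1$ is the indicator function of $C_+$, and $T$ is the isometry $(v,s)\mapsto(v,-s)$.

The resolvents are the maps (3.5), for every $\lambda$. Thus **the answer to a call at $(v,s)$ depends on $g$ only through the number $g(v)$.** In both instances,
$$\{g\le0\}\times\{0\}\subseteq\Gamma\subseteq\{g\le0\}\times\mathbb R,\qquad r(v,s)\ge\tfrac23\theta g(v).\tag{3.6}$$
Indeed, $r\ge\max\{\theta g(v)-s,\theta g(v)+s\}$ in (A), and $r\ge\max\{\theta g(v)-s,2|s|\}$ in (B).

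We can now use the resisting oracle method of Nemirovski and Yudin [17].

**Theorem 3.4.** *Let $(p,c)$ be admissible with $c<2$, let $X=X_\theta(H)$ and let $u=0$. Fix either of the forms (A) and (B), and any algorithm in the sense of Definition 2.5.*

*(i) If $\dim H\ge n+2$, there is an instance with $d(u,\Gamma)=1$ for which $r(x_{n+1})\ge(2-c)/78$ and $d(x_{n+1},\Gamma)\ge1$.*

*(ii) If $H$ is nonseparable, there is one instance with $d(u,\Gamma)=1$ for which both inequalities hold at every iterate.*

*(iii) If $H=\ell_2$, there is an instance with $d(u,\Gamma)\le2$ for which $\{x_n\}$ does not converge strongly to any point of $\Gamma$.*

*In (i) and (ii), the sets $C_\pm$ are half-spaces.*

*Proof.* (i) Give the algorithm the answers corresponding to $g\equiv1$. Choose a unit vector $e\in H$ orthogonal to the $H$-components of $q_1,\dots,q_n,x_{n+1}$, and set $g(v)=1-\langle e,v\rangle$. For this $g$ the algorithm receives the same first $n$ answers, so it produces the same $x_{n+1}$. The conclusions follow from (3.6), since $\frac23\theta=(2-c)/78$.

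(ii) Choose $e$ orthogonal to the $H$-components of all the countably many points $q_n$ and $x_n$.

(iii) We construct vectors $a_n\in H$ and the affine functions $\ell_n(v)=4^{-n}-\langle a_n,v\rangle$. Call a unit vector *fresh* if it is orthogonal to the $H$-components of all points named so far by the algorithm, and to all fresh vectors chosen earlier. After each step, exactly one index will be *marked*.

At step $n$ the algorithm names $x_n=(v_n,s_n)$ and $q_n$. Choose a fresh vector $e_n$. If $n=1$, put $a_1=e_1/4$ and mark $1$. If $n>1$, let $j$ be the marked index, so that $a_j=4^{-j}e_j$, and proceed as follows.

- If $\langle e_j,v_n\rangle\le1/2$, put $a_n=2^{-n}e_n$ and leave the mark on $j$.
- If $\langle e_j,v_n\rangle>1/2$, choose another fresh vector $e_j'$ and replace $a_j$ by $4^{-j}e_j+2^{-j}e_j'$. Put $a_n=4^{-n}e_n$ and move the mark to $n$.

Answer the call as if $g$ were $\max_{i\le n}\ell_i$, with the current vectors $a_i$.

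Each $a_i$ is altered at most once. Using the final vectors, define $g=\sup_i\ell_i$. Since $|a_i|\le1$, this function is finite, convex and $1$-Lipschitz.

Let $w$ be the $H$-component of $q_n$. Alterations after step $n$ are orthogonal to $w$, and $\ell_i(w)=4^{-i}\le\ell_n(w)$ for all $i\ge n$. Hence all our answers were correct for $g$.

The final vectors are pairwise orthogonal. They satisfy $|a_i|\ge2^{-i}$, except for at most one permanently marked index, at which $|a_i|=4^{-i}$. Thus $z=\sum_i4^{-i}a_i/|a_i|^2$ satisfies $|z|^2\le1+\sum_i4^{-i}=4/3$, and $\ell_i(z)=0$ for all $i$. It follows that $(z,0)\in\Gamma$ and $d(u,\Gamma)\le2$.

Suppose that some $j$ stays marked forever. Then $\langle e_j,v_n\rangle\le1/2$ for all $n>j$. Every $(v,s)\in\Gamma$ satisfies $\ell_j(v)\le0$, that is, $\langle e_j,v\rangle\ge1$. Hence $d(x_n,\Gamma)\ge1/2$ for $n>j$.

Otherwise there are infinitely many indices $j$, and steps $n_j>j$, with $\langle e_j,v_{n_j}\rangle>1/2$. Since the $e_j$ are orthonormal, $\{v_n\}$ cannot converge strongly. ∎

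**Remark 3.5.** (a) Part (ii) also holds almost surely for randomized algorithms whose $H$-components have measurable coordinates in an orthonormal basis $\{e_i\}$. Let $v$ be one such component in the run with $g\equiv1$. For each integer $m\ge1$, only finitely many $i$ satisfy $\mathbb P(|\langle v,e_i\rangle|>1/m)>1/m$. Otherwise, with positive probability, infinitely many coordinates of $v$ would exceed $1/m$ in modulus. Hence some basis vector is almost surely orthogonal to the whole run, and it can serve as $e$.

(b) The indicator functions can be replaced by the convex $1$-Lipschitz functions $d(\cdot,C_\pm)$, provided that $\lambda^{(i)}\ge\theta$. The resolvent then moves $x$ toward $P_\pm x$ by the distance $\min\{\lambda,d(x,C_\pm)\}$. A call still depends only on $g(v)$, and $r(v,s)\ge\frac23\theta$ still holds when $g(v)=1$.

We turn to the upper bound. If orthogonality of geodesics is symmetric, projecting onto a convex set does not increase the distance to any point of that set [10, 12]. The next lemma shows that (1.2) alone gives this property with an error linear in $2-c$.

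**Lemma 3.6.** *Let $(p,c)$ be admissible with $\varepsilon\le1/20$, and let $X$ be $p$-uniformly convex with parameter $c$. Suppose that $y$ is a point of $[y,z]$ nearest to $x$. With $h=d(x,y)$ and $D=d(y,z)$, we have*
$$d(x,z)^p\ge D^p-8\varepsilon hD^{p-1}+\kappa h^p.$$

*Proof.* We may assume that $h,D>0$. For $0<s<\min\{h,D/2\}$, let $x_s\in[y,x]$ be at distance $s$ from $y$. By the triangle inequality, $y$ is also a point of $[y,z]$ nearest to $x_s$. Write $d(x_s,z)=D-\sigma s$, where $|\sigma|\le1$. We claim that
$$p\sigma\le8\varepsilon.\tag{3.7}$$

Suppose that $\sigma>0$. Choose $w\in[x_s,z]$ and $y'\in[y,z]$ with $d(x_s,w)=s$ and $d(y,y')=(1+\sigma)s$. Both points lie in the closed ball with center $z$ and radius $D-(1+\sigma)s$, which therefore contains $[w,y']$. Every point of this ball is at distance at least $s$ from $x_s$ and at least $(1+\sigma)s$ from $y$. Thus, on $[w,y']$, the point $w$ is nearest to $x_s$ and the point $y'$ is nearest to $y$.

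Put $S=(1+\sigma)^p$, $E=(d(w,y')/s)^p$ and $U=\max\{S,E\}$. Apply Lemma 2.2 to $x_s$ and $[y,y']$, to $x_s$ and $[w,y']$, and to $y$ and $[y',w]$. We obtain
$$d(x_s,y')^p\ge(1+\kappa U)s^p,\qquad d(y,w)^p\ge(S+\kappa E)s^p.$$
Lemma 2.3, with these two distances on its left side, gives
$$\kappa(1+\kappa U+S+\kappa E)\le2+S+E.$$
Since $S,E\le U$ and $\kappa\le1$, it follows that $(2\kappa^2+\kappa-2)U\le2-\kappa$. Here $2\kappa^2+\kappa-2\ge1-5\varepsilon>0$, so
$$1+p\sigma\le U\le\frac{1+\varepsilon}{1-5\varepsilon}\le1+8\varepsilon.$$
This proves (3.7).

With $t=s/h$, Bernoulli's inequality, (3.7) and (1.2) yield
$$D^p-8\varepsilon thD^{p-1}\le d(x_s,z)^p\le(1-t)D^p+t\,d(x,z)^p-\kappa t(1-t)h^p.$$
Subtract $(1-t)D^p$, divide by $t$ and let $t\downarrow0$. ∎

**Lemma 3.7.** *Let $(p,c)$ be admissible with $\varepsilon\le1/20$.*

*(a) We have $p\le2+2\varepsilon$, and $\kappa\xi^p\ge\frac9{10}\xi^2$ whenever $\xi\ge20\varepsilon$.*

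*(b) Let $X$ be complete and $p$-uniformly convex with parameter $c$, and let $z$ minimize a proper, convex and lower semicontinuous function $f$. If $L>0$, $d(x,z)\le L$ and $\xi=d(x,J^f_\lambda x)/L$, then*
$$d(J^f_\lambda x,z)^p\le d(x,z)^p+L^p\Big(360\varepsilon^2-\frac9{20}\xi^2\Big).$$

*Proof.* (a) The inequalities $2^{2-p}\ge1-\varepsilon\ge2^{-2\varepsilon}$ give $p-2\le2\varepsilon$. If $0<\xi\le1$ and $\xi\ge20\varepsilon$, then
$$\xi^{p-2}\ge\xi^{\xi/10}\ge e^{-1/(10e)}>0.96.$$
Since $\kappa\ge0.95$, the claim follows. The cases $\xi=0$ and $\xi>1$ are immediate.

(b) Put $D=d(J^f_\lambda x,z)$. Lemmas 2.4(a) and 2.2 give $\kappa D^p\le L^p$, so $8D^{p-1}\le9L^{p-1}$. By Lemma 3.6,
$$D^p\le d(x,z)^p+L^p(9\varepsilon\xi-\kappa\xi^p).$$
If $\xi\ge20\varepsilon$, the last bracket is at most $-\frac9{20}\xi^2$ by (a). Otherwise it is at most $180\varepsilon^2\le360\varepsilon^2-\frac9{20}\xi^2$. ∎

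We can now prove the main theorem.

*Proof of Theorem 2.8.* The lower bound is trivial for $c=2$. For $c<2$ it follows from Theorem 3.4(i) in the form (B), with $f_2=\dots=f_N=0$.

For the upper bound, start from $q_1=u$. If $r(q_j)=d(q_j,J^{f_i}_{\lambda^{(i)}}q_j)$ for some $i$, take the least such $i$ and put $q_{j+1}=J^{f_i}_{\lambda^{(i)}}q_j$. Otherwise put $q_{j+1}=\frac12q_j\oplus\frac12Tq_j$. After $n$ calls, output a point of least residual among $q_1,\dots,q_n$. It suffices to prove that
$$\min_{j\le n}r(q_j)\le\max\Big\{20(2-c),\frac3{\sqrt n}\Big\}\,d(u,z)\qquad\text{for every }z\in\Gamma.\tag{3.8}$$

Put $R=d(u,z)$. Since $20(2-c)=40\varepsilon$, inequality (2.2) settles the cases $R=0$ and $\varepsilon\ge1/20$. In the remaining case, let $\eta=\min_{j\le n}r(q_j)/R$ and suppose that $\eta>40\varepsilon$.

Assume that $j\le n$ and $d(q_j,z)\le R$, and put $\xi=r(q_j)/R\ge\eta$. By Lemma 3.7(b), a resolvent step decreases $d(\cdot,z)^p$ by at least
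$$\big(\tfrac9{20}\xi^2-360\varepsilon^2\big)R^p\ge\tfrac9{40}\xi^2R^p.$$
By (1.2) and Lemma 3.7(a), a step with $T$ decreases it by at least $\frac\kappa4\xi^pR^p\ge\frac9{40}\xi^2R^p$. By induction these estimates hold for all $j\le n$. Hence $\frac9{40}n\eta^2\le1$, which proves (3.8). ∎

The next theorem shows what remains of Theorem 1.1 when $c<2$.

**Theorem 3.8.** *Let $(p,c)$ be admissible and let $X$ be complete and $p$-uniformly convex with parameter $c$. Let $\{x_n\}$ be generated by (1.4), with $\lambda_n^{(i)}\ge\lambda^{(i)}>0$, $0<a\le\beta_n\le b<1$ and $\alpha_n\in(0,1)$. For $z\in\Gamma$, put*
$$R=\max\{d(u,z),d(x_1,z)\},\qquad K=\frac{250N}{\sqrt{a(1-b)}}.$$

*(i) If $\alpha_n\to0$, then $\inf_nr(x_n)\le K(2-c)R$.*

*(ii) If $\alpha_j\le1/(j+1)$ for all $j$, then $\min_{j\le n}r(x_j)\le K\max\{2-c,\ n^{-1/2}\}R$ for all $n$.*

*Proof.* If $R=0$, both claims follow from (2.2). The same is true if $2880N\varepsilon^2>1$, since then $K(2-c)>2$. So assume that $R>0$ and $2880N\varepsilon^2\le1$. Then $\varepsilon<1/20$ and $p\le3$. Write $\gamma=a(1-b)$ and $\Phi(x)=(d(x,z)/R)^p$.

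Consider an index $j$ with $\Phi(x_j)\le1$. Put $w_0=x_j$ and $w_i=J^{f_i}_{\lambda_j^{(i)}}w_{i-1}$, so that $w_N=y_j$. Define
$$\xi_0=d(x_j,Ty_j)/R,\qquad\xi_i=d(w_{i-1},w_i)/R\quad(1\le i\le N).$$
Lemma 3.7(b) with $L=2R$ gives
$$\Phi(w_i)\le\Phi(w_{i-1})+2880\varepsilon^2-\tfrac9{20}\xi_i^2.$$
By induction $\Phi(w_i)\le2$, so the lemma applies for every $i$. Also, $\kappa\xi_0^p\ge\frac9{10}\xi_0^2-360\varepsilon^2$ by Lemma 3.7(a).

Let $z_j=\beta_jx_j\oplus(1-\beta_j)Ty_j$. Using (1.2), $\Phi(Ty_j)\le\Phi(y_j)$ and $\gamma\le\beta_j(1-\beta_j)\le1/4$, we obtain
$$\Phi(z_j)\le\Phi(x_j)+3000N\varepsilon^2-\frac{9\gamma}{20}\sum_{i=0}^N\xi_i^2.$$
Now $d(x_j,Tx_j)\le d(x_j,Ty_j)+d(y_j,x_j)$. Together with Lemma 2.4(b), applied at each $w_{i-1}$, this gives $r(x_j)\le3R\sum_{i=0}^N\xi_i$. Hence $(r(x_j)/R)^2\le18N\sum_{i=0}^N\xi_i^2$, and
$$\Phi(z_j)\le\Phi(x_j)+3000N\varepsilon^2-\frac\gamma{40N}\Big(\frac{r(x_j)}R\Big)^2.\tag{3.9}$$

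Suppose that $r(x_j)\ge\eta R$ for all $j\le n$, where $\eta>K(2-c)=500N\varepsilon/\sqrt\gamma$. Put $\delta=\gamma\eta^2/(80N)$, so that $3000N\varepsilon^2\le\delta$, and put $G_j=1-\Phi(x_j)$. We have $G_1\ge0$ and $\Phi(u)\le1$. By (3.9), the convexity of $\Phi$ and induction,
$$1\ge G_{j+1}\ge(1-\alpha_j)(G_j+\delta)\ge0,\qquad j\le n.\tag{3.10}$$

If $\alpha_j\to0$, then (3.10) cannot hold for all $j$, because it gives $G_{j+1}\ge G_j+\delta-\alpha_j(1+\delta)$. This proves (i).

If $\alpha_j\le1/(j+1)$, then (3.10) gives $(j+1)G_{j+1}\ge jG_j+j\delta$. Summing yields $\delta\le2/n$. Thus $\eta^2\le160N/(\gamma n)\le K^2/n$, which proves (ii). ∎

Combining Theorem 3.8(i) with Theorem 3.4(ii), we obtain the following.

**Corollary 3.9.** *Let $(p,c)$ be admissible with $c<2$. On every complete $p$-uniformly convex space with parameter $c$, algorithm (1.4) with $x_1=u$ and the parameter conditions of Theorem 1.1 satisfies*
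$$\inf_nr(x_n)\le\frac{250N}{\sqrt{a(1-b)}}\,(2-c)\,d(u,\Gamma).$$
*On $X_\theta(H)$ with $H$ nonseparable and $u=0$, no algorithm in the sense of Definition 2.5 guarantees such a bound with a constant smaller than $1/78$ in front of $2-c$.*

## 4. Examples

In both examples $(p,c)$ is admissible, $c<2$ and $\theta=(2-c)/52$.

**Example 4.1.** Algorithm (1.4) already fails in a normed plane. The mechanism is the familiar stalling of alternating minimization at a nonsmooth point. Take $X=X_\theta(\mathbb R)$, instance (A) with $g(v)=1-v$, and $u=x_1=0$. The point of $\Gamma$ nearest to $u$ is $(1,0)$. By (3.5), $y_n=(0,-\theta)$ and $x_n=(0,s_n)$, where
$$s_{n+1}+\theta=(1-\alpha_n)\beta_n(s_n+\theta)+\alpha_n\theta.$$
Under the parameter conditions of Theorem 1.1, it follows that $x_n\to(0,-\theta)\notin\Gamma$. This limit is fixed by $P_-P_+$ but not by $P_+$.

**Example 4.2.** The lower bound in Theorem 2.8 persists among compact two-dimensional spaces. Given $n$, let $Y$ be the tree formed by $n+2$ unit intervals joined at a common endpoint $o$. Let $X=Y\times[-1,1]$, and define the distance from $(v,s)$ to $(v',s')$ as the norm of $(d_Y(v,v'),s-s')$ in $X_\theta(\mathbb R)$. Call the product of one interval with $[-1,1]$ a *page*. Any two pages form a rectangle in $X_\theta(\mathbb R)$.

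To check (1.2), let $m$ lie on a segment $[x,y]$ in such a rectangle, and let $w$ lie in a third page. Fold that page onto the half of the rectangle opposite to $m$ (either half, if $m$ is on their common edge). This preserves $d(w,m)$ and does not increase $d(w,x)$ or $d(w,y)$. Hence both uniqueness of geodesics and (1.2) follow from the planar case.

For a tip $z$ of $Y$, define (A) and (B) using $g=d_Y(\cdot,z)$. The proofs of (3.5) and (3.6) are unchanged. We have $\Gamma=\{(z,0)\}$, which is at distance $1$ from $u=(o,0)$.

Run any algorithm with the answers corresponding to $g_0=1+d_Y(\cdot,o)$. Some interval, with $o$ removed, contains none of the $Y$-components of $q_1,\dots,q_n,x_{n+1}$. If $z$ is its tip, then $g=g_0$ at all these components. For this instance, $r(x_{n+1})\ge(2-c)/78$.

**Remark 4.3.** The lower bounds concern the worst space with given parameters, and they use the corner of the norm (3.4) along $v=0$. In a smooth Banach space, a resolvent value determines a subgradient through the duality mapping, and strongly convergent hybrid methods exploit this [18]. We claim no lower bound for such spaces, for CAT($k$) spaces, or for the matrix spaces of [7, Example 4.2].

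## 5. Conclusion

The hypothesis $c\ge2$ in Theorem 1.1 cannot be weakened to any smaller value of $c$, even if (1.4) is replaced by an arbitrary deterministic algorithm based on the same evaluations. The obstruction appears with two functions, or with one function and one isometry. In the worst case over complete spaces with parameters $(p,c)$, the attainable relative residual has order exactly $2-c$, with constants independent of $p$ and $N$. For fixed $N$ and fixed bounds on $\beta_n$, the best iterates of the Halpern-type algorithm reach this order. The numerical constants have not been optimized, and the exact value of $\rho_N(p,c)$ for $c<2$ is not determined here.

## References

[1] M. Bačák, The proximal point algorithm in metric spaces, Israel J. Math. 194 (2013) 689–701.

[2] A. Bërdëllima, F. Lauster, D.R. Luke, α-Firmly nonexpansive operators on metric spaces, arXiv:2104.11302.

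[3] R.P. Boas, Some uniformly convex spaces, Bull. Amer. Math. Soc. 46 (1940) 304–311.

[4] B.J. Choi, U.C. Ji, The proximal point algorithm in uniformly convex metric spaces, Commun. Korean Math. Soc. 31 (2016) 845–855.

[5] C. Criscitiello, N. Boumal, Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles, Proceedings of the 35th Conference on Learning Theory (2022).

[6] R. Espínola, A. Nicolae, Proximal minimization in CAT(κ) spaces, arXiv:1607.03660.

[7] C. Izuchukwu, G.N. Ogwo, O.T. Mewomo, On Halpern's proximal point algorithm in p-uniformly convex metric spaces, Thai J. Math. 22 (2024) 335–361.

[8] C. Izuchukwu, G.C. Ugwunnadi, O.T. Mewomo, A.R. Khan, M. Abbas, Proximal-type algorithms for split minimization problem in p-uniformly convex metric spaces, Numer. Algorithms 82 (2019) 909–935.

[9] S. Kamimura, W. Takahashi, Approximating solutions of maximal monotone operators in Hilbert spaces, J. Approx. Theory 106 (2000) 226–240.

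[10] M. Kell, Symmetric orthogonality and non-expansive projections in metric spaces, arXiv:1604.01993.

[11] Y. Kimura, F. Kohsaka, Two modified proximal point algorithms in geodesic spaces with curvature bounded above, arXiv:1704.01360.

[12] K. Kuwae, Jensen's inequality on convex spaces, Calc. Var. Partial Differential Equations 49 (2014) 1359–1378.

[13] K. Kuwae, Resolvent flows for convex functionals and p-harmonic maps, Anal. Geom. Metr. Spaces 3 (2015) 46–72.

[14] F. Lauster, D.R. Luke, Convergence of proximal splitting algorithms in CAT(κ) spaces and beyond, arXiv:2105.05691.

[15] B. Martinet, Régularisation d'inéquations variationnelles par approximations successives, Rev. Française Informat. Recherche Opérationnelle 4 (1970) 154–158.

[16] A. Naor, L. Silberman, Poincaré inequalities, embeddings, and wild groups, Compos. Math. 147 (2011) 1546–1572.

[17] A.S. Nemirovski, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

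[18] S. Ohsawa, W. Takahashi, Strong convergence theorems for resolvents of maximal monotone operators in Banach spaces, Arch. Math. 81 (2003) 439–445.

[19] R.R. Phelps, Convex sets and nearest points, Proc. Amer. Math. Soc. 8 (1957) 790–797.

[20] R.T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976) 877–898.

[21] E.M. Stein, G. Weiss, Interpolation of operators with change of measures, Trans. Amer. Math. Soc. 87 (1958) 159–172.

[22] G.C. Ugwunnadi, C. Izuchukwu, O.T. Mewomo, Proximal point algorithm involving fixed point of nonexpansive mapping in p-uniformly convex metric space, Adv. Pure Appl. Math. 10 (2019) 437–446.
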